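# Conservative Inference in Switchback Experiments without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms often compare two policies by alternating them over time and reporting a difference-in-means (DM) estimate with a Huber–White standard error. For stochastically monotone Markov systems that mix geometrically, Blanchet, Glynn, Johari, Wu, and Xing (2026) proved that the DM estimator is biased downward once the switching interval is long enough. We strengthen this to a finite-sample tail bound that needs no mixing. For every interval length, washout proportion, and number of periods, the estimate exceeds the realized treatment effect by more than $q$ slightly inflated Huber–White standard errors with probability at most a polynomial in $q$ times $e^{-q^2/2}$. The constants do not depend on the dynamics, and the exponent is optimal. The schedule is deterministic, and the chains need not have stationary distributions. The proof rests on a new inequality for alternating products along a monotone Markov process. We also show that the Huber–White variance is asymptotically conservative under the null in every mixing monotone model, but can be too small by an arbitrary factor otherwise.

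## 1 INTRODUCTION

A pricing or dispatch policy changes the state of a marketplace, so its effects persist after it is switched off. In a *switchback experiment*, this persistence biases the comparison between treatment and control intervals. It also makes the intervals dependent, which undermines standard errors computed as though they were independent.

Blanchet et al. (2026) argue that both effects make the usual analysis conservative when the system is *stochastically monotone*. Their main result (their Theorem 2 and Section 3.3) signs the leading term of the bias under geometric mixing. It gives underestimation in expectation when the interval length exceeds a threshold $\bar l$. For repeated switching, they treat the variance only for the Ornstein–Uhlenbeck (OU) process, and their Appendix C leaves the general case undetermined. Their general theory therefore does not bound the probability of overstating an effect.

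**Main Contributions.** We ask: *does monotonicity alone control that probability, however slowly the system forgets its state?*

- **Finite-Sample Conservativeness.** Theorem 2 bounds the upper tail of the DM error with the Gaussian exponent, both in Hoeffding form and with the Huber–White standard error. It has no mixing assumption and no threshold on the interval length.
- **An Inequality for Monotone Chains.** Theorem 1 and Corollary 1 show that alternating sums of a monotone reward concentrate as they would for independent data, up to a polynomial factor.
- **The Stationary Effect.** The bias is non-positive for every interval length (Proposition 1). Testing for a zero stationary effect requires no mixing, and for small effects mixing enters only through a lower-order term (Corollary 2).
- **The Variance Question.** Variance overestimation extends from the OU process to all mixing monotone models under the null (Proposition 2). It fails in general (Proposition 3).

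**Related Work.** Three lines of work are relevant: switchback inference, monotone interference, and dependence in Markov chains.

Guarantees for switchbacks typically combine random assignment with a restriction on carryover, such as a finite horizon (Bojinov et al., 2023; Liu and Zhong, 2026) or geometric mixing (Hu and Wager, 2022). Park and Wager (2026) develop design-based variance estimators under interference. Hu (2026) points out that fixed alternation is vulnerable to periodic outcomes. Our results show that monotonicity on the real line limits this vulnerability to the size of independent noise.

Choi (2017, 2018) obtains one-sided confidence bounds under monotone interference by comparing observed outcomes with outcomes under a uniform policy. We borrow that comparison, along with the ordered coupling of Kamae et al. (1977). Choi controls the remaining error through randomization. Here it has to be controlled through the dynamics.

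General concentration bounds for Markov chains lose a factor of the mixing time or inverse spectral gap in the exponent (Paulin, 2015; Fan et al., 2021; Kachaiev, 2026). The closest antecedent of Theorem 1 is the result of Daley (1968), extended by Kella and Mandjes (2020), that stationary monotone chains have non-increasing autocovariances. Our Lemma 2 is a pointwise form of the rearrangement argument behind that result. The passage from second moments to exponential moments is the new step. Turning product inequalities into confidence bounds is a standard device; see Waudby-Smith and Ramdas (2024).

## 2 SWITCHBACK EXPERIMENTS

Section 2.1 recalls the model of Blanchet et al. (2026). Section 2.2 defines the estimators and estimands.

### 2.1 The Monotone Model

**Notation.** We write $\nu h=\int h\,d\nu$. We write $\nu\preceq\nu'$ if $\nu h\le\nu'h$ for all bounded non-decreasing $h$. A Markov kernel is *monotone* if it maps such functions to non-decreasing functions. The upper $\alpha$ quantile of the standard normal law is $\Phi_\alpha$.

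**Two Chains.** Control ($\kappa=0$) and treatment ($\kappa=1$) are time-homogeneous Markov processes with right-continuous paths on a Borel set $\mathcal X\subseteq\mathbb R$. They have semigroups $P_\kappa^t$ and reward rates $r_\kappa$.

**Assumption 1** (Stochastic monotonicity). *Every $P_\kappa^t$ is monotone.*

**Assumption 2** (Stochastic dominance). *$P_0^t(x,\cdot)\preceq P_1^t(x,\cdot)$ for all $x$ and $t$.*

**Assumption 3** (Mixing). *There are invariant laws $\pi_\kappa$ and constants $C,\lambda>0$ with $\|P_\kappa^t(x,\cdot)-\pi_\kappa\|_{\rm TV}\le Ce^{-\lambda t}$ for all $x,t,\kappa$.*

**Assumption 4** (Monotone rewards). *The $r_\kappa$ are non-decreasing and $0\le r_0\le r_1\le1$.*

These are the four assumptions of Blanchet et al., with the bounded rewards rescaled to $[0,1]$. We impose Assumptions 1, 2, and 4 throughout. **Assumption 3 is used only where stated.**

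### 2.2 Estimators and Estimands

The experimental process $X$ starts from a law $\nu$ and runs for $N=2n$ intervals of length $l$, indexed by $k=0,\dots,N-1$. Interval $k$ uses policy $\kappa(k)$, which is $1$ for even $k$ and $0$ for odd $k$. Given a washout proportion $\rho\in[0,1)$, let $\omega$ be the uniform law on $[\rho l,l]$. The observed outcomes are
$$I_k=\int r_{\kappa(k)}(X_{kl+u})\,\omega(du).$$
Let $\hat\mu_\kappa$ and $\hat s_\kappa^2$ be the mean and variance, with divisor $n$, of the outcomes observed under policy $\kappa$. The DM estimator is $\hat\tau_n=\hat\mu_1-\hat\mu_0$. Its Huber–White standard error is $\hat s/\sqrt n$, where $\hat s^2=\hat s_0^2+\hat s_1^2$.

**Stationary Effect.** When invariant laws exist, the average treatment effect (ATE) is $\tau=\pi_1r_1-\pi_0r_0$. Whenever $\tau$ appears, we assume $\pi_0\preceq\nu\preceq\pi_1$. This covers the setting of Blanchet et al., where $\nu=\pi_0$ and Assumption 3 gives $\pi_0\preceq\pi_1$ (their Lemma 3).

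**Realized Effect.** Fix laws $\nu_0\preceq\nu\preceq\nu_1$, for example $\nu_0=\nu=\nu_1$. Let $X^\kappa$ start from $\nu_\kappa$ and always follow policy $\kappa$. Its outcomes are $I_k^\kappa=\int r_\kappa(X^\kappa_{kl+u})\,\omega(du)$.

**Definition 1.** *A monotone coupling is a joint law of the three outcome vectors under which $I_k^0\le I_k\le I_k^1$ for all $k$. Its realized effect is*
$$\tau_n=\frac1N\sum_{k=0}^{N-1}(I_k^1-I_k^0).$$

**Lemma 1.** *A monotone coupling exists. If $\nu_\kappa=\pi_\kappa$, every monotone coupling has $\tau_n\ge0$ and $\mathbb E\tau_n=\tau$. If Assumption 3 also holds, the coupling can be chosen so that*
$$\operatorname{Var}(\tau_n)\le\frac{\tau H}{2n},\qquad H:=1+\frac{4C}{1-e^{-\lambda l}}.$$

**Remark 1.** *Suppose the policies act on common noise in an order-preserving way and start from the same state. Then $\tau_n$ is the difference between always treating and never treating over the experiment, which is the usual design-based estimand.*

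## 3 ERROR DECOMPOSITION

Section 3.1 splits the error into carryover losses and alternating sums. Section 3.2 controls the sums, Section 3.3 states the main result, and Section 3.4 returns to the ATE. Proofs are in the appendices.

### 3.1 Carryover Losses

Under any monotone coupling, define
$$S_\kappa=\sum_{k=0}^{N-1}(-1)^kI_k^\kappa,\qquad \Delta_\kappa=\frac1n\sum_{k:\,\kappa(k)=\kappa}|I_k^\kappa-I_k|.$$
Let $\bar I^\kappa$ be the average of all $N$ values $I_k^\kappa$. Then $\hat\mu_1=\bar I^1+S_1/N-\Delta_1$ and $\hat\mu_0=\bar I^0-S_0/N+\Delta_0$, so
$$\hat\tau_n-\tau_n=\sum_{\kappa=0}^1\Big(\frac{S_\kappa}N-\Delta_\kappa\Big).\tag{1}$$
Carryover can therefore only lower the estimate.

This already removes the threshold $\bar l$. Under Assumption 3, put $g_\kappa=\int_0^\infty(P_\kappa^tr_\kappa-\pi_\kappa r_\kappa)\,dt$ and $\delta_\tau=(\pi_0g_1-\pi_1g_0)/l$. Theorem 2 of Blanchet et al. states that $\delta_\tau\le0$. The exact bias lies between the two sides of that inequality.

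**Proposition 1.** *For all $n,l,\rho$, we have $\mathbb E\hat\tau_n\le\tau$. Under Assumption 3 and with $\rho=0$,*
$$\delta_\tau\le\mathbb E\hat\tau_n-\tau\le0.$$
*The last inequality is strict if $\nu=\pi_0$ and $\pi_0g_1<0$.*

### 3.2 Alternating Sums

Each $S_\kappa$ involves only one time-homogeneous process. In this subsection, $X$ is any such process on $\mathcal X$, with monotone semigroup $P^t$ and arbitrary initial law. Let $f:\mathcal X\to[0,1]$ be non-decreasing, let $p\in\{1,2\}$, and set
$$U_k=\Big(\int f(X_{kl+u})\,\omega(du)\Big)^p.$$
The case $p=2$ is needed for the variance estimator.

**Theorem 1.** *Let $Y_k=\theta(U_k-\mu)$, where $\theta\ge0$, $\mu\in[0,1]$, and $b:=\theta\max(\mu,1-\mu)<1$. Define*
$$M_n^\pm=\prod_{k=0}^{2n-1}\big(1\pm(-1)^kY_k\big),\qquad M_0^\pm=1.$$
*Then, for every $z\in(0,1)$,*
$$\sum_{j\ge0}z^{2j}\,\mathbb EM_j^\pm\le\frac1{1-z},\tag{2}$$
*and, for every $n\ge1$,*
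$$\mathbb EM_n^\pm\le4e\,(1+2nb^2).\tag{3}$$

**Remark 2.** *The products need not be supermartingales, since the next factor may be nearly predictable. The proof rounds the chain to finitely many states and adds random restarts. It then builds positive supersolutions for the transfer operators by continuation from the independent case.*

From here on, write $\Lambda(q)=(1+q^2)e^{-q^2/2}$.

**Corollary 1.** *Let $S=\sum_{k<N}(-1)^kU_k$, and let $\sigma^2$ be the variance, with divisor $N$, of $U_0,\dots,U_{N-1}$. For all $\gamma,q>0$ and integers $K\ge1$,*
$$\mathbb Ee^{\pm2\gamma S}\le4e(1+N\gamma^2)e^{N\gamma^2/2},\qquad \mathbb P\big(\pm S>\tfrac12q\sqrt N\big)\le4e\,\Lambda(q),\tag{4}$$
$$\mathbb P\Big(S>q\sqrt N\Big(\sigma+\frac3{2K}\Big)+\frac{q^2}2\Big)\le18K^3\Lambda(q).\tag{5}$$

### 3.3 Underestimation with High Probability

The decomposition (1) and Corollary 1 yield the main result.

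**Theorem 2.** *Suppose Assumptions 1, 2, and 4 hold. For every $n\ge1$, $l>0$, $\rho\in[0,1)$, initial law $\nu$, monotone coupling, and $q>0$,*
$$\mathbb P\Big(\hat\tau_n-\tau_n>\frac q{\sqrt{2n}}\Big)\le4e\,(1+q^2)\,e^{-q^2/2}.\tag{6}$$
*Moreover, for every integer $K\ge3$,*
$$\mathbb P\Big(\hat\tau_n-\tau_n>\frac q{\sqrt n}\Big[\hat s+\frac3K+\frac{3\sqrt q}{n^{1/4}}\Big]\Big)\le40K^3(1+q^2)\,e^{-q^2/2}.\tag{7}$$

**Remark 3.** *Both inequalities give lower confidence limits for $\tau_n$ that use neither the state nor any parameter of the dynamics. The scale $1/\sqrt{2n}$ in (6) is the standard error for independent fair binary outcomes. The exponent is optimal (Proposition 3), but we do not claim this for the prefactors. For instance, (6) gives one-sided level $0.05$ at $q=4.1$.*

### 3.4 The Stationary Effect and Nominal Levels

**Corollary 2.** *If $\tau=0$, then (6) and (7) hold with $\tau_n$ replaced by $0$, without any mixing assumption. Under Assumption 3, for any $\tau$ and $\alpha\in(0,1)$, they hold with $\tau_n$ replaced by $\tau+\sqrt{\tau H/(2n\alpha)}$ and with $\alpha$ added to their right-hand sides.*

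A general mixing-based bound gives deviations of order $\sqrt{H/n}$. Corollary 2 gives upward deviations of order $\sqrt{(1+\tau H)/n}$. For a fixed mixing model, the usual normal critical values can also be used.

**Proposition 2.** *Fix $l$, $\rho$, and a model satisfying Assumptions 1–4. Take $\nu_\kappa=\pi_\kappa$ and $\alpha\in(0,1)$.*

*(i) Under any monotone couplings, $\limsup_n\mathbb P(\hat\tau_n-\Phi_{\alpha/2}\hat s/\sqrt n>\tau_n)\le\alpha$.*

*(ii) If $\tau=0$, then $\sup_n n\operatorname{Var}(\hat\tau_n)\le\lim_n\mathbb E\hat s^2$ and $\limsup_n\mathbb P(|\hat\tau_n|>\Phi_{\alpha/2}\hat s/\sqrt n)\le\alpha$.*

## 4 A TWO-STATE MODEL

One example marks the limits of these results. Let $\mathcal X=\{0,1\}$ and $r_1(x)=x$. Under both policies, the state starts uniform and is redrawn uniformly at rate $\beta>0$. With either $r_0=r_1$ or $r_0=0$, Assumptions 1–4 hold.

**Proposition 3.** *Over this family of models and all washout proportions:*

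*(i) The factor $e^{-q^2/2}$ cannot be replaced by $e^{-cq^2}$ with $c>1/2$ in (6), or in (7) for all $K$. This remains true if the prefactor may be any polynomial in $q$ depending on $K$.*

*(ii) Theorem 2 is false with $\tau$ in place of $\tau_n$.*

*(iii) The ratio $\lim_n n\operatorname{Var}(\hat\tau_n)\big/\lim_n\mathbb E\hat s^2$ is unbounded.*

Part (iii) shows that the OU variance comparison does not extend to the whole monotone model. In the example, the extra variance comes from slow fluctuations of the treatment effect itself, which $\tau_n$ tracks.

## 5 CONCLUSION

In a monotone scalar system, fixed alternation controls the probability of overstating the realized effect with the same Gaussian exponent as independent data. This holds for every interval length and washout proportion. Mixing is needed only to relate a nonzero realized effect to the stationary ATE. We do not know whether the factor $1+2nb^2$ in (3) can be replaced by a constant, which would shorten the confidence limits.

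# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Draw $u_1,\dots,u_J$ independently from $\omega$, and replace $\omega$ by their empirical law. Given the paths, each modified outcome has the original outcome as its mean and has variance at most $1/J$. Hence each of the three modified outcome vectors converges in law to the original one as $J\to\infty$.

Condition on the $u_j$. Generate $X^0,X,X^1$ at the times $kl$ and $kl+u_j$ by inverse distribution functions, using one common uniform variable at each time. Between consecutive times, $X$ follows a single policy. Assumptions 1 and 2 therefore give $X^0\le X\le X^1$ at all these times, and Assumption 4 orders the outcomes. The joint laws live on a closed subset of $[0,1]^{3N}$, so any weak subsequential limit is a monotone coupling.

If $\nu_\kappa=\pi_\kappa$, stationarity gives $\mathbb E\tau_n=\tau$. For the variance, work at finite $J$ and let $D_k=I_k^1-I_k^0\in[0,1]$. Each $X^\kappa$ is Markov for the common filtration $\mathcal F$. For $j<k$, Assumption 3 gives
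$$\mathbb E[D_k\mid\mathcal F_{(j+1)l}]\le\tau+2Ce^{-\lambda(k-j-1)l}.$$
Since $D_j\ge0$ has mean $\tau$, it follows that $\operatorname{Cov}(D_j,D_k)\le2C\tau e^{-\lambda(k-j-1)l}$. Also $\operatorname{Var}(D_k)\le\tau$. Summing gives $\mathbb E(\tau_n-\tau)^2\le\tau H/N$, and this bound passes to the weak limit. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 1

Take $\nu_\kappa=\pi_\kappa$ in (1). Then $\mathbb ES_\kappa=0$ and $\mathbb E\tau_n=\tau$, so $\mathbb E\hat\tau_n-\tau=-\mathbb E(\Delta_0+\Delta_1)\le0$.

Now let $\rho=0$. By Assumptions 1 and 2, the law of $X_t$ stays between $\pi_0$ and $\pi_1$. The function $\eta(t)=\pi_0P_1^tr_1-\pi_1r_1$ is non-positive. Hence, for even $k$,
$$\mathbb EI_k-\pi_1r_1\ge\frac1l\int_0^l\eta(t)\,dt\ge\frac{\pi_0g_1}l.$$
Symmetrically, $\mathbb EI_k-\pi_0r_0\le\pi_1g_0/l$ for odd $k$. This proves the lower bound.

Since $\pi_0=\pi_0P_0^s\preceq\pi_0P_1^s$, the function $\eta$ is non-decreasing. So $\pi_0g_1<0$ forces $\int_0^l\eta<0$ for every $l>0$. If $\nu=\pi_0$, this says $\mathbb EI_0<\pi_1r_1$, and therefore $\mathbb E\Delta_1>0$. ∎

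### B.2 Two Lemmas for Theorem 1

We use the following consequence of monotonicity, obtained by conditioning backward in time:

(★) If $h$ is bounded, measurable, and non-decreasing in each coordinate, then $x\mapsto\mathbb E_xh(X_{t_1},\dots,X_{t_j})$ is non-decreasing.

Fix a finite set $F\subseteq\mathcal X$, a non-decreasing map $\phi:\mathcal X\to F$, and a probability law $\chi$ on $F$ with full support. For $s\in[0,1)$ and $h:F\to\mathbb R$, define
$$Rh=s\,h\circ\phi+(1-s)\chi h,\qquad Ah(x)=\mathbb E_x[Rh(X_l)],\qquad Qh(x)=\mathbb E_x[Y_0\,Rh(X_l)].$$
The monotone kernel $R$ rounds the state with probability $s$ and restarts it otherwise. These operators act on functions on $\mathcal X$ through their restrictions to $F$. The operators $A\pm Q$ are positive because $|Y_0|\le b<1$.

**Lemma 2.** *Let $a:F\to\mathbb R$ be non-decreasing and let $w=Aa$. There is a function $\psi:F\to\mathbb R$, depending continuously on $(s,a)$, such that*
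$$Q(a-w)\ge\psi-A\psi,\qquad|\psi(x')-\psi(x)|\le w(x')-w(x)\quad(x\le x').\tag{8}$$

*Proof.* For bounded non-decreasing $h$ on $\mathcal X$, set
$$\Gamma h(x)=\int_0^1\max\{h(x),\ell_t(h)\}\,dt,\qquad \ell_t(h)=\sup\{h(y):f(y)\le t\},$$
with $\ell_t(h)=\inf h$ if the set is empty. Both $\Gamma h$ and $h-\Gamma h$ are non-decreasing, and $\Gamma$ is 1-Lipschitz in the supremum norm.

The integrand equals $h(x)$ when $t<f(x)$, and it equals $\ell_t(h)$ otherwise. Therefore
$$\Gamma h(y)-\Gamma h(x)\ge f(x)\big(h(y)-h(x)\big)\qquad\text{for all }x,y.$$
Integrating over $y$ shows that, for every Markov kernel $\Pi$,
$$f\cdot(\mathrm{Id}-\Pi)h\ge(\mathrm{Id}-\Pi)\Gamma h.\tag{9}$$

For $0\le u\le l$, put $\Pi_u=P^{l-u}RP^u$ and $h_u=P^{l-u}Ra$. For $u\le v$, the semigroup property gives
$$P^{l-v}R(a-w)=(\mathrm{Id}-\Pi_v)h_v,\qquad P^{v-u}\Pi_v=\Pi_uP^{v-u},\qquad P^u\Pi_u=AP^u.$$
If $p=1$, one application of (9) yields
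$$\mathbb E_x[f(X_v)R(a-w)(X_l)]=P^v\big[f\,(\mathrm{Id}-\Pi_v)h_v\big](x)\ge(\mathrm{Id}-A)P^v\Gamma h_v(x).$$
If $p=2$ and $u\le v$, two applications, together with $f\ge0$, yield
$$\begin{aligned}\mathbb E_x[f(X_u)f(X_v)R(a-w)(X_l)]&\ge P^u\big[f\,(\mathrm{Id}-\Pi_u)P^{v-u}\Gamma h_v\big](x)\\&\ge(\mathrm{Id}-A)P^u\Gamma(P^{v-u}\Gamma h_v)(x).\end{aligned}$$

For $p=1$, let $\psi_U$ be the $\omega$-average of $P^v\Gamma h_v$. For $p=2$, let it be the average of $P^u\Gamma(P^{v-u}\Gamma h_v)$, where $u\le v$ are two independent draws from $\omega$ in increasing order. These integrands are measurable, since each $\ell_t$ is a limit along a fixed sequence of states and is monotone in $t$. In both cases,
$$\mathbb E_x[U_0R(a-w)(X_l)]\ge(\mathrm{Id}-A)\psi_U(x).$$
We have $w=P^vh_v$, and the maps $P^t$, $\Gamma$, and $\mathrm{Id}-\Gamma$ all preserve monotonicity. Hence $\psi_U$ and $w-\psi_U$ are non-decreasing.

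Take $\psi=\theta(\psi_U-\mu w)$. The first part of (8) follows from $A(a-w)=w-Aw$. Each increment of $\psi$ lies between $-\theta\mu$ and $\theta(1-\mu)$ times the increment of $w$, which gives the second part. Continuity follows from the Lipschitz property of $\Gamma$. ∎

The next proof uses the following theorem (Browder, 1960; see also Mas-Colell, 1974). *Let $\mathcal C$ be a nonempty compact convex subset of a Euclidean space, and let $\mathcal H:[0,z]\times\mathcal C\to\mathcal C$ be continuous. Then $\{(s,y):\mathcal H(s,y)=y\}$ has a connected subset meeting both $s=0$ and $s=z$.*

**Lemma 3.** *For $s=z\in(0,1)$, there are $m\in[-b,b]$ and strictly positive functions $v^+,v^-$ on $F$ such that*
$$(A+Q)v^-\le(1+m)v^+,\qquad(A-Q)v^+\le(1-m)v^-.\tag{10}$$

*Proof.* **Step 1: a map that preserves monotonicity.** Given $s\in[0,z]$, a non-decreasing $a$, and $m\in[-b,b]$, take $w$ and $\psi$ from Lemma 2. Define
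$$c=1-(\psi+mw)+\min_F(\psi+mw),\qquad\tilde a=Aw+\frac{(Q-mA)c_+}{1-m^2},$$
where $c_+=\max(c,0)$. Note that $\max_Fc=1$. We claim that $\tilde a$ is non-decreasing.

Fix $y\in[-1,1]$ and $x\le x'$. By (8), $\psi(x')-\psi(x)=\xi\,(w(x')-w(x))$ for some $\xi\in[-1,1]$. The increment of $w+\frac{y-m}{1-m^2}c$ from $x$ to $x'$ is therefore
$$\big(w(x')-w(x)\big)\Big[1-\frac{(y-m)(\xi+m)}{1-m^2}\Big].$$
This is non-negative, because the bilinear function $(y-m)(\xi+m)$ is at most $1-m^2$ at the four corners of $[-1,1]^2$. The increment of $c_+$ lies between $0$ and that of $c$, so the conclusion also holds with $c_+$ in place of $c$. Thus
$$\Psi(y,x)=R\Big(w+\frac{y-m}{1-m^2}c_+\Big)(x)$$
is non-decreasing in $x$. It is also affine and non-decreasing in $y$. Since $\tilde a(x)=\mathbb E_x\Psi(Y_0,X_l)$, the claim follows by writing $U_0$ as an integral and applying (★).

**Step 2: fixed points.** Write $\operatorname{osc}$ for the maximum minus the minimum over $F$. The restarts give
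$$\operatorname{osc}\tilde a\le z^2\operatorname{osc}a+\frac4{1-b^2}.$$
Let $x_*=\min F$ and $L=4/[(1-b^2)(1-z^2)]$. Let $\mathcal C$ consist of the pairs $(a,m)$ with $a$ non-decreasing, $a(x_*)=0$, $a\le L$, and $|m|\le b$. Then
$$\mathcal H(s,a,m)=\big(\tilde a-\tilde a(x_*),\ \operatorname{proj}_{[-b,b]}(m+\tilde a(x_*))\big)$$
maps $[0,z]\times\mathcal C$ continuously into $\mathcal C$. Let $\mathcal B$ be a connected set of fixed points given by Browder's theorem.

At a fixed point, $\tilde a=a+\tilde a(x_*)$. Suppose $\tilde a(x_*)>0$. The second coordinate then forces $m=b$. Since $Y_0\le b$, we get $\tilde a\le A^2a\le\max a$, a contradiction. The case $\tilde a(x_*)<0$ is symmetric. Hence $\tilde a=a$ throughout $\mathcal B$.

**Step 3: a fixed point with $c\ge0$ satisfies (10).** On $\mathcal B$, define
$$d=a-w,\qquad v^+=c+(1-m)d,\qquad v^-=c-(1+m)d.$$
Note that $Ad=w-Aw$. If $c\ge0$, the equation $\tilde a=a$ reads
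$$(1-m^2)(d+Ad)=(Q-mA)c.$$
Using this identity and expanding, we obtain, for both signs,
$$(1\pm m)v^\pm-(A\pm Q)v^\mp=(1\pm m)\big[c-Ac+(Q+mA)d\big].$$
By (8), $(Q+mA)d\ge(\mathrm{Id}-A)(\psi+mw)=Ac-c$. So the bracket is non-negative, and (10) holds.

**Step 4: positivity.** Suppose $v^+,v^-\ge0$ at a point of $\mathcal B$. Then
$$c=\tfrac{1+m}2v^++\tfrac{1-m}2v^-\ge0,$$
so (10) holds. It gives
$$(1\pm m)v^\pm\ge(1-b)(1-s)\,\chi v^\mp.$$
Because $\max c=1$, at least one of $v^\pm$ is not identically zero. Since $\chi$ has full support, the other is strictly positive, and then both are. The closed subset of $\mathcal B$ on which $v^\pm\ge0$ therefore equals the open subset on which $v^\pm>0$.

This subset contains the points with $s=0$. At such a point, $w=\chi a$ is constant, so $\psi$ is constant by (8), and $c=1$. Also $\chi d=0$, so $\chi v^\pm=1$. Now (10) gives $(1\pm m)v^\pm(x)\ge\mathbb E_x(1\pm Y_0)>0$.

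By connectedness, $v^\pm>0$ on all of $\mathcal B$. Any point of $\mathcal B$ with $s=z$ proves the lemma. ∎

### B.3 Proof of Theorem 1

We treat $M^+$. Exchanging the two inequalities in (10) gives the same argument for $M^-$.

**The rounded chain.** Define
$$T_\pm h(x)=\mathbb E_x[(1\pm Y_0)h(X_l)],\qquad\hat T_\pm h=T_\pm(h\circ\phi),\qquad\hat T=\hat T_+\hat T_-.$$
At $s=z$, we have $(A\pm Q)h=z\hat T_\pm h+(1-z)(\chi h)\hat T_\pm1$. Lemma 3 gives
$$v^+\ge(1-m^2)v^+\ge(A+Q)(A-Q)v^+\ge z^2\hat Tv^++z(1-z)(\chi v^+)\hat T1.$$
Iterate this inequality, integrate against $\chi$, and divide by $\chi v^+>0$. The result is $\sum_{j\ge1}z^{2j}\chi\hat T^j1\le z/(1-z)$. Adding the term $j=0$ and letting $\chi$ tend to a point mass, Fatou's lemma gives
$$\sum_{j\ge0}z^{2j}\hat T^j1(x)\le\frac1{1-z},\qquad x\in F.\tag{11}$$

**Removing the rounding.** Fix $x\in\mathcal X$, an integer $J$, and $\varepsilon>0$. Let $h_0=1$, $h_1=T_-h_0$, $h_2=T_+h_1$, and continue alternately. The Markov property gives $\mathbb E_xM_j^+=h_{2j}(x)$.

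If $h\ge0$ is bounded and non-decreasing, then so are $P^lh$ and $y\mapsto\mathbb E_y[U_0h(X_l)]$, by (★). Hence each $h_i$ is a difference of bounded non-decreasing functions. We can therefore partition $\mathcal X$ into finitely many order intervals, on each of which $h_0,\dots,h_{2J}$ oscillate by at most $\varepsilon$. Let $\phi$ send each interval to one of its points, and let $F=\phi(\mathcal X)\cup\{x\}$.

Define $\hat h_i$ like $h_i$, using $\hat T_\pm$. For $i<2J$,
$$\|\hat h_{i+1}-h_{i+1}\|_\infty\le2\big(\|\hat h_i-h_i\|_\infty+\varepsilon\big).$$
Truncate (11) at $J$, let $\varepsilon\to0$, and then let $J\to\infty$. This proves (2) for the initial state $x$. Integrating over $x$ proves it for every initial law.

**A fixed horizon.** Let $G(x)=\sum_jz^{2j}\mathbb E_xM_j^+$ and $\zeta=z(1-b^2)$. Since $M_j^+M_j^-\ge(1-b^2)^{2j}$, Cauchy–Schwarz gives
$$G(x)\sum_{j\ge0}\zeta^{2j}\mathbb E_xM_j^-\ge\Big(\sum_{j\ge0}\big(z\zeta(1-b^2)\big)^j\Big)^2=\frac1{(1-\zeta^2)^2}.$$
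Applying (2) to $M^-$ at $\zeta$ yields
$$G(x)\ge\frac{1-\zeta}{(1-\zeta^2)^2}\ge\frac1{4(1-\zeta)}\qquad\text{for every }x.$$
By (2) and the Markov property at time $Nl$,
$$\frac1{1-z}\ge z^N\,\mathbb E\big[M_n^+G(X_{Nl})\big]\ge\frac{z^N\,\mathbb EM_n^+}{4(1-\zeta)}.$$
Choose $z=N/(N+1)$. Then $z^{-N}\le e$ and $(1-\zeta)/(1-z)=1+Nb^2$, which proves (3). ∎

### B.4 Proof of Corollary 1

By convexity, $e^{\gamma y}\le(1+y\tanh\gamma)\cosh\gamma$ for $|y|\le1$. Apply this with $y=\pm(-1)^k(2U_k-1)$. Then use (3) with $\mu=1/2$ and $\theta=2\tanh\gamma$, so that $b\le\gamma$. As $\cosh\gamma\le e^{\gamma^2/2}$, the first part of (4) follows. Markov's inequality with $\gamma=q/\sqrt N$ gives the second.

For (5), consider the $K^2$ pairs $\mu=(i-\frac12)/K$ and $\varsigma=j/K$, with $1\le i,j\le K$. For each pair, set $\theta=q/(q+\varsigma\sqrt N)$, so that $Nb^2\le q^2/\varsigma^2$. Define the event
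$$E_{\mu,\varsigma}=\Big\{S>q\varsigma\sqrt N+\tfrac12q^2,\ \ \sum_{k<N}(U_k-\mu)^2\le N\varsigma^2\Big\}.$$
For $|y|\le\theta$, we have $\log(1+y)\ge y-y^2/[2(1-\theta)]$. So on $E_{\mu,\varsigma}$,
$$\log M_n^+\ge\theta\big(S-\tfrac12q\varsigma\sqrt N\big)>\tfrac12q^2.$$
By (3) and Markov's inequality, the union of these events has probability at most
$$4eK\sum_{j=1}^K\Big(1+\frac{q^2K^2}{j^2}\Big)e^{-q^2/2}\le18K^3\Lambda(q),$$
where we used $4e\pi^2/6<18$.

The event in (5) is contained in this union. To see this, choose $\mu$ nearest to the sample mean. The root mean square of $U_k-\mu$ is then at most $\min\{1,\sigma+1/(2K)\}$. The smallest grid value $\varsigma$ at or above that root mean square is at most $\sigma+3/(2K)$. ∎

### B.5 Proof of Theorem 2

By (1), $\hat\tau_n-\tau_n\le(S_0+S_1)/N$. Whatever the coupling,
$$e^{\gamma(S_0+S_1)}\le\tfrac12\big(e^{2\gamma S_0}+e^{2\gamma S_1}\big).$$
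Hence (4) and Markov's inequality with $\gamma=q/\sqrt N$ prove (6).

For (7), let $\sigma_\kappa^2$ be the variance of all $N$ values $I_k^\kappa$, and let $S_\kappa'=\sum_k(-1)^k(I_k^\kappa)^2$. Apply Corollary 1 to each $X^\kappa$ with $p=1$ and $p=2$. Outside an event of probability at most $(36K^3+32e)\Lambda(q)\le40K^3\Lambda(q)$, both policies satisfy
$$|S_\kappa|,\ |S_\kappa'|\le\frac{q\sqrt N}2,\qquad\frac{S_\kappa}N\le\frac q{\sqrt N}\Big(\sigma_\kappa+\frac3{2K}\Big)+\frac{q^2}{2N}.\tag{12}$$

It remains to replace $\sigma_\kappa$ by an observed quantity. The function $y\mapsto(y-\hat\mu_\kappa)^2$ is 2-Lipschitz on $[0,1]$, so
$$\frac1n\sum_{k:\,\kappa(k)=\kappa}(I_k^\kappa-\hat\mu_\kappa)^2\le\hat s_\kappa^2+2\Delta_\kappa.\tag{13}$$
The average of $(I_k^\kappa-\hat\mu_\kappa)^2$ over all $N$ intervals is at least $\sigma_\kappa^2$. It differs from the left side of (13) by $|S_\kappa'-2\hat\mu_\kappa S_\kappa|/N$. Under (12), therefore,
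$$\sigma_\kappa^2\le\hat s_\kappa^2+\frac{3q}{2\sqrt N}+2\Delta_\kappa.$$
The carryover loss in (1) absorbs the last term, because $q\sqrt{2\Delta_\kappa/N}\le\Delta_\kappa+q^2/(2N)$. Thus
$$\frac{S_\kappa}N-\Delta_\kappa\le\frac q{\sqrt N}\bigg(\sqrt{\hat s_\kappa^2+\frac{3q}{2\sqrt N}}+\frac3{2K}\bigg)+\frac{q^2}N.$$
Sum over $\kappa$ and use $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$:
$$\hat\tau_n-\tau_n\le\frac q{\sqrt n}\bigg(\sqrt{\hat s^2+\frac{3q}{\sqrt{2n}}}+\frac3{\sqrt2K}+\frac q{\sqrt n}\bigg).$$
If $q\le\sqrt n$, the expression in parentheses is at most $\hat s+3/K+3\sqrt q/n^{1/4}$. If $q>\sqrt n$, the event in (7) is empty, since $\hat\tau_n-\tau_n\le1$. ∎

### B.6 Proof of Corollary 2

Take $\nu_\kappa=\pi_\kappa$. If $\tau=0$, then $\tau_n$ is non-negative with mean zero, so it vanishes almost surely. Under Assumption 3, apply Theorem 2 and Chebyshev's inequality to the coupling of Lemma 1. ∎

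### B.7 Proof of Proposition 2

For a stationary monotone Markov process on the line and a bounded non-decreasing $f$, the covariance $\operatorname{Cov}(f(X_0),f(X_t))$ is non-negative and non-increasing in $t$ (Daley, 1968, Theorem 4; Kella and Mandjes, 2020, Theorem 2). Averaging over $\omega$ shows that $c_j=\operatorname{Cov}(I_0^\kappa,I_j^\kappa)$ has the same properties for $j\ge1$. With $V_\kappa=\operatorname{Var}(I_0^\kappa)$, we get
$$\operatorname{Var}(S_\kappa)=NV_\kappa+2\sum_{j=1}^{N-1}(-1)^j(N-j)c_j\le NV_\kappa.\tag{14}$$

Under Assumption 3, the pairs $(I_{2i}^\kappa,I_{2i+1}^\kappa)$ form a bounded stationary sequence with geometrically decaying uniform mixing coefficients. Such sequences obey the law of large numbers and the central limit theorem (Ibragimov, 1962). Hence $S_\kappa/\sqrt N$ has a centered, possibly degenerate, normal limit with variance at most $V_\kappa$.

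(i) Put $q=\Phi_{\alpha/2}$. By (13) and the law of large numbers, $V_\kappa\le\hat s_\kappa^2+2\Delta_\kappa+o_P(1)$. Absorbing $\Delta_\kappa$ as in Appendix B.5 gives
$$\sqrt N\Big(\frac{S_\kappa}N-\Delta_\kappa\Big)-q\hat s_\kappa\le\frac{S_\kappa}{\sqrt N}-q\sqrt{V_\kappa}+o_P(1).$$
If $V_\kappa>0$, the left side is positive with probability at most $\alpha/2+o(1)$. If $V_\kappa=0$, then $S_\kappa=0$ almost surely, and the left side is non-positive. Now combine (1), a union bound, and $\hat s_0+\hat s_1\le\sqrt2\,\hat s$.

(ii) If $\tau=0$, then $I_k^0=I_k=I_k^1$ almost surely. So $\hat\tau_n=S_0/n$, and $\hat s^2\to2V_0$ in probability and in mean. Both claims follow from (14) and the central limit theorem when $V_0>0$. When $V_0=0$, we have $\hat\tau_n=0$ almost surely. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 3

(i) Take $r_0=r_1$ and $l=1$, so that $\tau_n=0$. For fixed $n$, let $\beta\to\infty$ with $\beta(1-\rho)\to0$. With probability tending to one, there is a redraw in every washout window and none in any observation window. The outcomes therefore converge in total variation to independent fair bits.

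For independent fair bits, $\sqrt{2n}\,\hat\tau_n\Rightarrow Z\sim\mathcal N(0,1)$ and $\hat s^2\to1/2$. Any bound that is uniform in $n$ and the model must thus be at least $\mathbb P(Z>q)$ in (6), and at least $\mathbb P\big(Z>q(1+3\sqrt2/K)\big)$ in (7). Given $c>1/2$, fix $K$ with $(1+3\sqrt2/K)^2<2c$ and let $q\to\infty$.

(ii) Take $r_0=0$, so that $\tau=1/2$. For fixed $n$, as $\beta\to0$, the state stays at $1$ throughout the experiment with probability tending to $1/2$. On that event, $\hat\tau_n-\tau=1/2$ and $\hat s=0$. Choose $q$ so that the right-hand sides of (6) and (7) are below $1/2$. Taking $n$ large and then $\beta$ small contradicts both bounds with $\tau$ in place of $\tau_n$.

(iii) Again take $r_0=0$, so that $\hat\tau_n$ is the mean of the even-indexed outcomes. Let $c_j=\operatorname{Cov}(I_0^1,I_j^1)$. Then
$$\lim_n\mathbb E\hat s^2=c_0\in(0,\tfrac14],\qquad\lim_nn\operatorname{Var}(\hat\tau_n)=c_0+2\sum_{j\ge1}c_{2j}.$$
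Since $\operatorname{Cov}(X_0,X_t)=e^{-\beta t}/4$, we have $c_{2j}\ge e^{-\beta(2j+1)l}/4$. The second limit therefore diverges as $\beta\to0$. ∎
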